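# Existence of best linear unbiased estimators in continuous time regression models with differentiable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Pepelyshev and Zhigljavsky characterized the best linear unbiased estimator (BLUE) based on a process and its first $q$ derivatives by an integral equation for signed measures. We determine when this equation can be solved. For a non-degenerate stationary covariance $\rho$ and any $q\ge1$, the BLUE exists for all compact design sets and all smooth regression functions if and only if $\rho^{(2q+1)}(0+)\neq0$ and $\rho^{(3q+1)}$ has bounded variation over the positive lags. For these kernels, and for a large non-stationary class, we describe all regression functions that admit a BLUE and bound the solution uniformly in the design set. For differentiable Matérn errors whose parameter is not a half-integer, even a constant mean has no BLUE on a generic compact set.

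## 1. Introduction

We study the regression model

$$y(t)=\theta^Tf(t)+\epsilon(t),\qquad t\in I=[A,B],\tag{1.1}$$

with unknown $\theta\in\mathbb R^m$ and $0<L=B-A<\infty$. The error process is centred, has covariance kernel $K(t,s)$ and has $q\ge 0$ mean-square continuous derivatives. The values $y(t),\dots,y^{(q)}(t)$ are observed on a non-empty compact *design set* $T\subseteq I$. A linear estimator has the form

$$\hat\theta_G=\sum_{i=0}^q\int_Ty^{(i)}(t)\,G_i(dt),\tag{1.2}$$

where the $G_i$ are finite signed vector-measures. Throughout, BLUE means the best unbiased estimator of this form.

The main theorem of Dette, Pepelyshev and Zhigljavsky (2016, Theorem 2.1) characterizes the BLUE by an equation of Wiener–Hopf type. It extends the results of Grenander (1950) and Näther (1985). The theorem tests a given candidate but does not say whether a solution exists. This question matters for two reasons. Firstly, later results assume existence; see Assumption A″ in Dette, Pepelyshev and Zhigljavsky (2019). Secondly, when the BLUE does not exist, the weights of the approximating discrete estimators are unbounded.

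Parzen (1961) constructed a best estimator in the mean-square closure of the observations whenever $f$ belongs to the reproducing kernel Hilbert space (RKHS) of $K$. That estimator need not have the form (1.2). Solutions on an interval are known for particular classes of kernels; see Hájek (1956), Kailath (1966) and the examples of Dette et al. (2016). Ramm (2003) obtained distributional solutions on an interval for kernels defined by differential equations. For $q=0$, Pronzato and Zhigljavsky (2018) relate existence to minimum-energy signed measures and give sufficient conditions. Dette and Zhigljavsky (2021) prove non-existence for a class of infinitely differentiable kernels. We know of no earlier condition on the kernel that is both necessary and sufficient.

The purpose of this paper is to give such a condition for every $q\geq1$. For $K(t,s)=\rho(t-s)$ it reads

$$\rho^{(2q+1)}(0+)\ne0\quad\text{and}\quad\rho^{(3q+1)}\text{ is a function of bounded variation on }(0,L).\tag{1.3}$$

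Here $\rho^{(3q+1)}$ is the distributional derivative. Necessity is proved with no smoothness assumption beyond the existence of the observed derivatives. In particular, existence on all design sets forces the increments of $\epsilon^{(q)}$ to have variance of Brownian order.

The paper is organized as follows. Section 2 recalls the characterization of the BLUE and gives an existence theorem for general kernels and all $q\ge0$. Section 3 contains the main result, Theorem 3.1, followed by a version for a single regression function and by examples. All proofs are in Section 4.

## 2. General linear estimators and the BLUE

### 2.1. Linear estimators

We assume that $f\in C^q(I)$ and that $\partial_t^i\partial_s^jK$ is continuous for $i,j\le q$. Put $K^{(i)}=\partial_t^iK$. Let $\mathcal M(T)$ be the space of tuples $\zeta=(\zeta_0,\dots,\zeta_q)$ of finite signed measures on $T$, and define

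$$|\zeta|=\sum_{i=0}^q|\zeta_i|(T),\qquad \zeta[g]=\sum_{i=0}^q\int g^{(i)}d\zeta_i,\qquad K\zeta(s)=\sum_{i=0}^q\int K^{(i)}(t,s)\zeta_i(dt).$$

Then $\operatorname{Cov}(\zeta[y],\eta[y])=\eta[K\zeta]$, and we write $\|\zeta\|_K^2=\zeta[K\zeta]$. The notation $g\equiv_Th$ means that $g^{(j)}=h^{(j)}$ on $T$ for $j=0,\dots,q$.

The following non-degeneracy assumption is in force throughout.

**(A1)** If $\zeta\in\mathcal M(I)$ and $\|\zeta\|_K=0$, then $\zeta[g]=0$ for all $g\in C^q(I)$.

It holds for every stationary process whose spectral measure has a non-zero absolutely continuous part, because the Fourier transform of a compactly supported distribution is entire.

### 2.2. The BLUE

The next lemma is essentially Theorem 2.1 and Proposition 2.1 of Dette et al. (2016).

**Lemma 2.1.** *Let the components of $f$ be linearly independent on $T$. An unbiased estimator $\hat\theta_G$ is a BLUE if and only if $KG\equiv_TDf$ for some matrix $D$. A BLUE exists if and only if*

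$$K\zeta\equiv_Tf\tag{2.1}$$

*has a solution $\zeta\in\mathcal M(T)^m$. In this case $\mathbf C=\zeta[f^T]$ is invertible, and $G=\mathbf C^{-1}\zeta$ gives a BLUE with covariance matrix $\mathbf C^{-1}$.*

**Remark 2.1.** The 2016 statement requires only $KG=Df$ on $T$. This is equivalent when $T$ has no isolated points, but in general the differentiated equations are needed. For example, take $T=\{t\}$, $q=m=1$ and $f(t)=f'(t)=1$, with $\epsilon(t)$ and $\epsilon'(t)$ uncorrelated and of unit variance. The estimator $y(t)$ satisfies the undifferentiated equation, but $(y(t)+y'(t))/2$ has half its variance.

Equation (2.1) splits into components, so from now on $f$ is scalar. Define

$$N_f(T)=\inf\{|\zeta|:\ \zeta\in\mathcal M(T),\ K\zeta\equiv_Tf\},\qquad\inf\emptyset=\infty .$$

A model with several parameters has a BLUE on $T$ exactly when this number is finite for each of its regression functions.

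### 2.3. Existence of the BLUE

For a compact interval $J$ and $k\ge1$, let $\mathcal B^k(J)$ consist of the continuous functions whose $k$th distributional derivative in the interior of $J$ has bounded variation. Its norm is $\sum_{j\le k}\|g^{(j)}\|_\infty+\operatorname{TV}(g^{(k)})$, where TV is the essential variation. We abbreviate $\mathcal B=\mathcal B^{2q+1}(I)$, with norm $\|\cdot\|$, and put

$$p_l(x)=\frac{x_+^{2q+1-l}}{(2q+1-l)!},\qquad l=0,\dots,q .$$

The next assumption is a variant of the jump conditions of Sacks and Ylvisaker (1966, 1970).

**(A2)** For $t\in I$ and $i=0,\dots,q$,

$$K^{(i)}(t,s)=\sum_{l=0}^i\alpha_{il}(t)\,p_l(s-t)+r_{t,i}(s).$$

Here the $\alpha_{il}$ are bounded Borel functions, $\inf_t|\alpha_{ii}(t)|>0$, the functions $r_{t,i}$ are bounded in $\mathcal B$, and $t\mapsto r_{t,0}$ is continuous from $I$ to $\mathcal B$.

**Theorem 2.1.** *Let $q\ge0$, assume (A1) and (A2), and let $f\in C^q(I)$.*

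*(i) If $f\in\mathcal B$, then $N_f(T)\le C\|f\|$ for every design set $T$, with $C$ independent of $f$ and $T$. Conversely, if $N_f$ is bounded over the finite design sets, then $f\in\mathcal B$.*

*(ii) For a given design set $T$, we have $N_f(T)<\infty$ if and only if*

$$f\equiv_Tg+\sum_{l=1}^q\int_Tp_l(\cdot-t)\,\beta_l(dt)$$

*for some $g\in\mathcal B$ and some finite signed measures $\beta_l$ on $T$.*

*(iii) We have $N_f(T)<\infty$ for every design set $T$ if and only if $I$ is a finite union of non-degenerate compact intervals $J$ with $f\in\mathcal B^{2q+1}(J)$.*

None of these criteria depends on the particular kernel. The proof uses the classical link between estimation from derivatives and Hermite spline interpolation [see Wahba (1971)].

**Proposition 2.1.** *Let $K\in C^{2q}(I^2)$ equal $K_+$ for $s\ge t$ and $K_-$ for $s\le t$, where $K_\pm\in C^{3q+2}(I^2)$. If $\partial_s^{2q+1}(K_+-K_-)$ has no zero on the diagonal, then (A2) holds.*

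This covers, for example, continuous autoregressive processes of order $q+1$ and the $q$ times integrated Brownian motion.

## 3. The BLUE for differentiable error processes

In this section $q\ge1$, and the kernel is stationary up to a smooth term:

$$K(t,s)=\rho(t-s)+R(t,s),\qquad\rho\in C^{2q}[-L,L]\text{ even},\quad R\in C^\infty(I^2).\tag{3.1}$$

Every stationary process with $q$ mean-square derivatives has this form with $R=0$.

### 3.1. A general statement

**Theorem 3.1.** *Let $q\ge1$ and let $K$ satisfy (3.1) and (A1). The following are equivalent.*

*(a) The BLUE exists for every design set and every positive $f\in C^\infty(I)$.*

*(b) There is a constant $C$ with $N_f(T)\le C\|f\|$ for all $f\in\mathcal B$ and all design sets $T$.*

*(c) Condition (1.3) holds, that is, $\rho\in\mathcal B^{3q+1}[0,L]$ and $\rho^{(2q+1)}(0+)\ne0$.*

*(d) Assumption (A2) holds.*

### 3.2. A single regression function

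If the kernel is smooth off the diagonal, one regression function already decides the matter. The design sets form a compact metric space under the Hausdorff distance. A subset of this space is *meagre* if it is a countable union of nowhere dense sets. The complement of a meagre set is dense.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\rho\in C^{3q+2}(0,L]$. Fix $f\in C^{2q+2}(I)$ that vanishes identically on no subinterval, for instance $f=1$. If (1.3) holds, then $N_f$ is bounded over all design sets. If (1.3) fails, then $\{T:N_f(T)<\infty\}$ is meagre.*

### 3.3. Examples

**Example 3.1.** Let $\rho_\nu$ be the Matérn covariance with parameter $\nu>q\ge1$. It is smooth away from the origin. Its leading singular term is a non-zero multiple of $|t|^{2\nu}$, or of $t^{2\nu}\log|t|$ for integer $\nu$. Hence (1.3) holds if and only if $\nu=q+\frac12$. For this value the BLUE of a constant mean exists on every design set. For every other value it exists only on a meagre family of design sets, although the constants belong to the RKHS on $I$.

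**Example 3.2.** Let $\rho=\rho_{q+1/2}+\rho_\mu$ with $\mu>q+\frac12$. All these kernels have the same RKHS, with equivalent norms. However, (1.3) holds if and only if $\mu$ is a half-integer or $\mu>(3q+1)/2$. Thus the RKHS alone does not determine whether the BLUE exists.

**Example 3.3.** Let $q=1$ and consider the compactly supported covariances

$$(1-|t|)_+^4(1+4|t|)\qquad\text{and}\qquad(1-|t|)_+^3(1+3|t|).$$

The first satisfies (1.3) for every $L$. The second satisfies it only for $L\le1$, because its third derivative jumps at $t=1$.

## 4. Appendix

The letter $C$ denotes constants that may change from line to line.

### 4.1. Proof of Lemma 2.1

An estimator $H[y]$ is unbiased exactly when $H[f^T]$ is the identity matrix. If $KG\equiv_TDf$, then $\operatorname{Cov}(G[y],H[y])=D$ for every unbiased $H$, including $H=G$. Hence $\operatorname{Var}(H[y])=D+\operatorname{Var}((H-G)[y])$, and $G$ gives a BLUE.

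Conversely, let $G$ give a BLUE with covariance matrix $D$. For $\eta\in\mathcal M(T)$, the statistic $\eta[y]-\eta[f]^TG[y]$ has mean zero for every $\theta$. Adding a multiple of it to a component of $G[y]$ cannot reduce the variance, so it is uncorrelated with $G[y]$. Thus $\eta[KG]=D\eta[f]$ for all $\eta$, which means $KG\equiv_TDf$. By (A1) and unbiasedness, $D$ is invertible. So $D^{-1}G$ solves (2.1).

Finally, let $\zeta$ solve (2.1). Then $\mathbf C=\operatorname{Var}(\zeta[y])$. If $v^T\mathbf Cv=0$, then $v^Tf=K(v^T\zeta)=0$ on $T$, so $v=0$. The first part now applies to $G=\mathbf C^{-1}\zeta$. ∎

### 4.2. Two auxiliary results

For finite $T$, assumption (A1) makes the covariance matrix of the observations positive definite. So (2.1) has a unique solution $\zeta^{T,f}$, which is linear in $f$. We denote its weights by $w_{t,i}=\zeta_i^{T,f}(\{t\})$ and put $Q(T)=\zeta^{T,f}[f]=\|\zeta^{T,f}\|_K^2$. For finite $T\subseteq T'$, equation (2.1) gives

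$$Q(T')-Q(T)=\|\zeta^{T',f}-\zeta^{T,f}\|_K^2.\tag{4.1}$$

Weak convergence in $\mathcal M(I)$ means convergence of each component against continuous functions.

**Lemma 4.1.** *Let $T_n\to T$ and $f_n\to f$ in $C^q(I)$. Let $\zeta^n\in\mathcal M(T_n)$ satisfy $K\zeta^n\equiv_{T_n}f_n$ and $\limsup|\zeta^n|\le M$. Along a subsequence, $\zeta^n$ converges weakly to a solution $\zeta\in\mathcal M(T)$ of (2.1) with $|\zeta|\le M$, and $K\zeta^n\to K\zeta$ in $C^q(I)$.*

*In particular, $\{(f,T):N_f(T)\le M\}$ is closed. If $T$ is finite, the whole sequence converges weakly to $\zeta^{T,f}$.*

*Proof.* A subsequence has a weak limit $\zeta$, which is supported in $T$ and satisfies $|\zeta|\le M$. The functions $\partial_s^jK^{(i)}(\cdot,s)$, with $s\in I$ and $i,j\le q$, form a compact subset of $C(I)$. Therefore $K\zeta^n\to K\zeta$ in $C^q(I)$. Each point of $T$ is a limit of points of $T_n$, so $K\zeta\equiv_Tf$. The last assertion follows from uniqueness. ∎

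For $1\le a,b\le q+1$, let $g[s^a,t^b]$ be the divided difference with $s$ repeated $a$ times and $t$ repeated $b$ times. It depends only on $g,\dots,g^{(q)}$ at $s$ and $t$. Put $k=a+b-1$. If $g\in W^{k,\infty}(s,t)$, the Hermite–Genocchi formula gives

$$g[s^a,t^b]=\frac1{k!}\int_0^1g^{(k)}(s+z(t-s))\,\pi_{a,b}(z)\,dz,\tag{4.2}$$

where $\pi_{a,b}$ is the probability density proportional to $(1-z)^{a-1}z^{b-1}$. For $S=\{t_0<\dots<t_n\}$ define

$$\Delta_jg=g[t_j^{q+1},t_{j+1}^{q+1}],\qquad V(g;S)=\max_j|\Delta_jg|+\sum_j|\Delta_{j+1}g-\Delta_jg|.$$

A *partition* of $J$ is a finite subset containing both endpoints.

**Lemma 4.2.** *Let $g\in C^q(J)$.*

*(a) Suppose that every interior point of $J$ has a neighbourhood in which $|g[s^a,t^b]|\le M$ for all $s<t$. Then $g\in W^{a+b-1,\infty}(J)$.*

*(b) Suppose that $g$ is of class $\mathcal B^{2q+1}$ on $J$, or on each side of one point of $S\subset J$. Then $V(g;S)$ is at most an absolute constant times the sum of the corresponding norms.*

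*(c) If $g\in W^{2q+1,\infty}(J)$ and $V(g;S)$ is bounded over the equidistant partitions of $J$, then $g\in\mathcal B^{2q+1}(J)$. If $V(g;S)$ is bounded over all partitions, the first assumption can be dropped.*

*Proof.* (a) The bound is inherited locally by mollifications of $g$. Letting $t\to s$ bounds their $k$th derivatives by $k!M$, and this passes to the distributional limit.

(b) By (4.2), $V(g;S)$ is controlled by the supremum and the variation of the almost everywhere derivative $g^{(2q+1)}$.

(c) Consider the step function equal to $(2q+1)!\,\Delta_jg$ on $(t_j,t_{j+1})$. By (4.2), it is obtained from $g^{(2q+1)}$ by an averaging operator. These operators are uniformly bounded on $L^1$ and converge to the identity on continuous functions as the mesh tends to zero. So the step functions converge to $g^{(2q+1)}$ in $L^1$. The variation is lower semicontinuous under this convergence, which proves the first assertion. The second follows from (a). ∎

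### 4.3. Proof of Theorem 2.1

By (A2), every $\zeta\in\mathcal M(T)$ satisfies

$$K\zeta=\sum_{l=0}^q\int p_l(\cdot-t)\beta_l(dt)+\sum_{i=0}^q\int r_{t,i}\,\zeta_i(dt),\qquad\beta_l=\sum_{i\ge l}\alpha_{il}\zeta_i.\tag{4.3}$$

The triangular map $\zeta\mapsto\beta$ is a bijection of $\mathcal M(T)$. For each $l$ we have, as measures,

$$\sum_{i\ge l}|\zeta_i|\le C\sum_{i\ge l}|\beta_i|.\tag{4.4}$$

**I. The bound in (i).** By Lemma 4.1 it suffices to treat finite sets. Suppose the bound fails. Then there are finite $T_n$ and $f_n\in\mathcal B$ with $\|f_n\|\to0$ such that $\zeta^n=\zeta^{T_n,f_n}$ has $|\zeta^n|=1$. Pass to a subsequence with $T_n\to T$ and $\zeta^n\to\zeta$ weakly. Lemma 4.1 gives $K\zeta\equiv_T0$, so $\|\zeta\|_K=0$. By (A1), $\zeta[\cdot]=0$. Therefore

$$e_n=K\zeta^n-f_n\to0\quad\text{uniformly on }I.$$

By (4.3),

$$e_n=\sum_l\int p_l(\cdot-t)\beta^n_l(dt)-g_n,\qquad g_n=f_n-\sum_i\int r_{t,i}\,\zeta_i^n(dt),$$

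and $\|g_n\|\le C$.

Call the first point of $T_n$ *exceptional* if $\min T=A$, and the last point exceptional if $\max T=B$. All other points are *regular*. The *gaps* are the open intervals between consecutive points of $T_n$, together with $(A,\min T_n)$ if $\min T>A$ and $(\max T_n,B)$ if $\max T<B$. For large $n$, these outer gaps have length bounded away from zero, and each regular point has a gap on both sides.

On a gap $J$, the function $e_n+g_n$ is a polynomial of degree at most $2q+1$. So the variations $m_n(J)$ of $e_n^{(2q+1)}$ on $J$ satisfy $\sum_Jm_n(J)\le\|g_n\|$. For $0\le k\le2q+1$ we have two estimates.

First, if both endpoints of $J$ are in $T_n$, then

$$\|e_n^{(k)}\|_{L^\infty(J)}\le|J|^{2q+1-k}m_n(J).$$

Indeed, $e_n$ has zeros of multiplicity $q+1$ at both endpoints. By (4.2), a weighted mean of $e_n^{(2q+1)}$ vanishes. By Rolle's theorem, each lower derivative has a zero in $\bar J$.

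Second, if $|J|\ge\delta$, then

$$\|e_n^{(k)}\|_{L^\infty(J)}\le C\big(\delta^{-k}\|e_n\|_\infty+\delta^{2q+1-k}m_n(J)\big).$$

To see this, write $e_n$ on a subinterval of length $\delta$ as a Taylor polynomial of degree $2q+1$ plus a remainder. The $k$th derivative of the remainder is at most $\delta^{2q+1-k}m_n(J)$, and Markov's inequality applies to the polynomial.

At most $L/\delta$ gaps have length $\ge\delta$. Hence, for small $\delta$ and large $n$,

$$\sum_J\|e_n^{(k)}\|_{L^\infty(J)}\le C\big(\delta^{-k-1}\|e_n\|_\infty+\delta^{2q+1-k}\|g_n\|\big).\tag{4.5}$$

For $k\le2q$ the left side tends to zero, as we see by letting $n\to\infty$ and then $\delta\to0$. For $l\ge1$, the mass of $\beta_l^n$ at a regular point is the jump of $e_n^{(2q+1-l)}$ there. By (4.4), the total variation of $\zeta_1^n,\dots,\zeta_q^n$ on the regular points tends to zero.

It follows that $\zeta_1,\dots,\zeta_q$ are concentrated on $\{A,B\}$. Suppose $i\ge1$ is the largest index for which $\zeta_i$ has an atom at $A$. Apply $\zeta[\cdot]=0$ to $\delta^i\varphi((x-A)/\delta)$, where $\varphi$ is smooth and compactly supported with $\varphi^{(i)}(0)=1$. Letting $\delta\to0$ shows that the atom vanishes, a contradiction. The same holds at $B$. So $\zeta_i=0$ for $i\ge1$, and then $\zeta_0=0$.

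At most one exceptional point tends to $A$, and at most one to $B$. Weak convergence now shows that their weights of order $i\ge1$ also tend to zero. Thus $|\zeta_i^n|(I)\to0$ for $i\ge1$.

The continuous map $t\mapsto r_{t,0}$ can be uniformly approximated in $\mathcal B$ by finite sums $\sum_j\varphi_j(t)r_{t_j,0}$ with continuous $\varphi_j$. Since $\zeta_0^n\to0$ weakly, we conclude that $\|g_n\|\to0$. So the left side of (4.5) tends to zero for $k=2q+1$ as well.

The mass of $\beta_0^n$ at a regular point is the jump of $e_n^{(2q+1)}+g_n^{(2q+1)}$. By (4.4), the total variation of $\zeta_0^n$ on the regular points tends to zero. The exceptional weights again tend to zero by weak convergence. Hence $|\zeta^n|\to0$, a contradiction.

**II. The converse in (i).** For any partition $S$ of $I$, assumption (A2) and Lemma 4.2(b) give

$$V(f;S)=V(K\zeta^{S,f};S)\le C\,N_f(S).$$

Now apply Lemma 4.2(c).

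**III. Part (ii).** In (4.3), the second sum and the term with $l=0$ belong to $\mathcal B$. Indeed, by Fubini's theorem their distributional derivatives of order $2q+2$ are finite measures. This proves necessity.

For sufficiency, take the $\zeta$ corresponding to $(0,\beta_1,\dots,\beta_q)$. Then $f-K\zeta\equiv_T\tilde g$ for some $\tilde g\in\mathcal B$, and (i) applies to $\tilde g$.

**IV. Part (iii).** Let $f$ be piecewise of class $\mathcal B^{2q+1}$ and let $T$ be given. At each breakpoint $x\in T$, remove the jumps of $f^{(q+1)},\dots,f^{(2q)}$ by subtracting a combination of the functions $p_l(\cdot-x)$, $1\le l\le q$. Multiply the result by a smooth function equal to $1$ near $T$ and to $0$ near the other breakpoints. The product is in $\mathcal B$, so (ii) applies.

Conversely, let $N_f$ be finite everywhere and fix $x\in I$. The design sets containing $x$ form a complete metric space in which the finite sets are dense. By Lemma 4.1 and Baire's theorem, $N_f\le M$ in a neighbourhood, in this space, of some finite $T_0$.

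Let $J\subset I$ be a sufficiently short interval with endpoint $x$, so that in particular $J\cap T_0=\{x\}$. For every partition $S$ of $J$,

$$V(f;S)=V(K\zeta^{T_0\cup S,f};S)\le CM.$$

Hence $f\in\mathcal B^{2q+1}(J)$. This holds on each side of each $x$, and compactness of $I$ completes the proof. ∎

### 4.4. Proof of Proposition 2.1

Put $\Lambda=K_+-K_-$. Its derivatives of total order at most $2q$ vanish on the diagonal. Differentiating these identities along the diagonal gives

$$\partial_t^i\partial_s^{2q+1-i}\Lambda(t,t)=(-1)^i\partial_s^{2q+1}\Lambda(t,t).$$

We have $K^{(i)}=\partial_t^iK_-+\mathbf 1_{s\ge t}\,\partial_t^i\Lambda$. Expanding $\partial_t^i\Lambda$ in $s$ about $t$ to degree $2q+1$ gives the representation in (A2), with $\alpha_{il}(t)=\partial_t^i\partial_s^{2q+1-l}\Lambda(t,t)$ and

$$r_{t,i}^{(2q+2)}=\partial_t^i\partial_s^{2q+2}K_-+\mathbf 1_{s>t}\,\partial_t^i\partial_s^{2q+2}\Lambda .$$

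This function is uniformly bounded and depends continuously on $t$ in $L^1(I)$. The required properties follow. ∎

### 4.5. The kernel near the diagonal

From now on $q\ge1$ and (3.1) holds. Put $\sigma=(-1)^{q+1}$. Since

$$0\le\operatorname{Var}\big(\epsilon^{(q)}(t+h)-\epsilon^{(q)}(t)\big)=2\sigma\big(\rho^{(2q)}(h)-\rho^{(2q)}(0)\big)+O(h^2),$$

we can move an even polynomial from $\rho$ to $R$ and write $K(t,s)=\sigma\psi(t-s)+R(t,s)$, where

$$\psi\text{ is even},\qquad\psi^{(i)}(0)=0\ \ (0\le i\le2q),\qquad\gamma:=\psi^{(2q)}\ge0 .$$

Condition (1.3) is the same for $\psi$ as for $\rho$. For a finitely supported $\zeta$ with weights $w_{t,i}$, define the *coefficients* $a_{t,i}=\sigma(-1)^iw_{t,i}$. With $R\zeta$ defined in the same way as $K\zeta$, we have

$$K\zeta(x)=\sum_{t,i}a_{t,i}\psi^{(i)}(x-t)+R\zeta(x).\tag{4.6}$$

The next lemma is the central step in both theorems of Section 3.

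**Lemma 4.3.** *Suppose that for each finite $S$ with $\min S=0$ and sufficiently small $d=\max S>0$ there are numbers $a_{t,i}$ $(t\in S,\ 0\le i\le q)$ and a function $g$, all depending on $S$, such that*

$$U:=\sum_{t,i}a_{t,i}\psi^{(i)}(\cdot-t)\equiv_Sg,\qquad\sum_{t,i}|a_{t,i}|+\|g\|_{C^{2q+2}[0,d]}\le M .$$

*Suppose also that, uniformly in $S$ as $d\to0$,*

$$\sum_ta_{t,q}\to1,\qquad g^{(q+1)}(0)\to\kappa\ne0 .$$

*Then $\psi\in\mathcal B^{3q+1}[0,\delta]$ for some $\delta>0$, and $\psi^{(2q+1)}(0+)>0$.*

*Proof.* We may replace the data for $S$ by $(-1)^qU(d-x)$ and $(-1)^qg(d-x)$, formed from the data for $d-S$. This preserves the assumptions and changes $\kappa$ to $-\kappa$. So assume $\kappa>0$. Write $a_t=a_{t,q}$, $u=U^{(q)}$ and $\Gamma(h)=\int_0^h\gamma$.

*Step 1: $\gamma(h)=ch+O(h^2)$ with $c>0$.* Take $S=\{0,h\}$ with $h\le1$. Since $\gamma\ge0$, we have $|\psi^{(q+i)}|\le\Gamma(h)$ on $[-h,h]$ for $i<q$. Thus, on $[0,h]$,

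$$u(x)=a_0\gamma(x)+a_h\gamma(h-x)+O(\Gamma(h)).$$

Consider the error of the trapezoidal rule,

$$\frac{u(0)+u(h)}2-\frac1h\int_0^hu.$$

Because $q\ge1$, it is determined by the values of $U^{(q-1)}$ and $U^{(q)}$ on $S$. It therefore equals the same error for $g^{(q)}$, which is $O(h^2)$. Since $a_0+a_h\to1$, we obtain

$$\Big|\frac{\gamma(h)}2-\frac{\Gamma(h)}h\Big|\le C\big(\Gamma(h)+h^2\big).$$

For $\phi(h)=\Gamma(h)/h^2\ge0$ this says $|\phi'|\le2C(1+\phi)$. Hence $\log(1+\phi)$ is Lipschitz near $0$, so $\phi$ and $\phi'$ are bounded there. From $\gamma=2h\phi+h^2\phi'$ we get $\gamma(h)=ch+O(h^2)$ for some $c\ge0$.

Now let $S=\{0,s\}$, or $S=\{0,s,t\}$ with $s<t\le2s$. Then

$$\frac{u(s)-u(0)}s=c\Big(a_0-\sum_{x\in S\setminus\{0\}}a_x\Big)+O(s).$$

The left side equals $(g^{(q)}(s)-g^{(q)}(0))/s$, which tends to $\kappa$. Therefore $c>0$. Put $\lambda=(1+\kappa/c)/2$, so that $\lambda>|1-\lambda|$. Uniformly over these sets, as $d\to0$,

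$$a_0\to\lambda,\qquad\sum_{x\in S\setminus\{0\}}a_x\to1-\lambda.\tag{4.7}$$

*Step 2: $\psi^{(3q+1)}$ is bounded near $0+$.* Choose $\lambda>\lambda_1>\lambda_2>|1-\lambda|$. Choose $\delta_0$ so that the sets in (4.7) with $d\le\delta_0$ satisfy $a_0\ge\lambda_1$ and $|\sum_{x>0}a_x|\le\lambda_2$. We show by induction that

$$\psi\in W^{2q+k,\infty}(0,\delta_0),\qquad k=0,\dots,q+1.$$

The case $k=0$ is clear. Assume the claim for $k-1$. Then each $\psi^{(i)}$ with $i<q$ is in $W^{q+k,\infty}$ on either side of $0$. By (4.2), the terms of $U$ with $i<q$ have bounded divided differences of order $q+k$ between consecutive points of $S$. The same is true of $g$. Put

$$\mu(h)=\max\big\{|\psi^{(q)}[0^{q+1},h^k]|,\ |\psi^{(q)}[0^k,h^{q+1}]|\big\}<\infty.$$

By parity, the corresponding maximum for the points $-h$ and $0$ is also $\mu(h)$. Apply both divided differences to $U\equiv_Sg$ with $S=\{0,h\}$. This gives $\lambda_1\mu(h)\le\lambda_2\mu(h)+C$, so $\mu$ is bounded on $(0,\delta_0]$.

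Next take $S=\{0,s,t\}$ with $s<t\le\min(2s,\delta_0)$. Applying $[s^{q+1},t^k]$ gives

$$\lambda_1\,\big|\psi^{(q)}[s^{q+1},t^k]\big|\le M\mu(t-s)+C.$$

The right side is bounded, so Lemma 4.2(a) completes the induction.

*Step 3: $\psi^{(3q+1)}$ has bounded variation near $0+$.* Let $\delta\le\delta_0$, $h=\delta/n$ and $S=\{0,h,\dots,nh\}$. We now write $a_j$ for $a_{jh,q}$.

Since $3q+1\ge2q+2$, Steps 1 and 2 show that $\gamma(x)-c|x|$ has a Lipschitz derivative on $[-\delta_0,\delta_0]$ that vanishes at $0$. The same is true of $\psi^{(q+i)}$ for $i<q$. Hence, on $[0,\delta]$,

$$u(x)=c\sum_ja_j|x-jh|+v(x),\qquad|v'|\le C\delta,\quad|v''|\le C,$$

with $C$ independent of $n$ and $\delta$.

The broken line $u-v$ interpolates $g^{(q)}-v$ on $S$. Its slope changes by $2ca_j$ at an interior point $jh$, so $|a_j|\le Ch$ for $0<j<n$. Its first slope is $c(a_0-\sum_{j>0}a_j)$, which tends to $\kappa$ as $\delta\to0$. Consequently, uniformly in $n$,

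$$a_0\to\lambda,\qquad a_n\to1-\lambda,\qquad\sum_{0<j<n}|a_j|\to0 .$$

Fix $\delta$ so small that, for all $n$,

$$a_0-|a_n|-2\sum_{0<j<n}|a_j|\ge\lambda_1-\lambda_2.\tag{4.8}$$

Define

$$z_j=\psi^{(q)}[(jh)^{q+1},(jh+h)^{q+1}]\quad(-n\le j<n),\qquad Z_n=\sum_{j=0}^{n-2}|z_{j+1}-z_j|.$$

The $z_j$ are uniformly bounded by Step 2, and $z_{-j-1}=(-1)^{q+1}z_j$. So the sequence $(z_{j-l})_{0\le j<n}$ has variation $Z_n$ for $l=0$ and for $l=n$. For $0<l<n$ its variation is at most $2Z_n+C$.

By Step 2, the functions $\psi^{(i)}$ with $i<q$ are of class $\mathcal B^{2q+1}$ on either side of $0$. Lemma 4.2(b) and $U\equiv_Sg$ show that the sequence $(\sum_la_lz_{j-l})_{0\le j<n}$ has variation at most $C$. Therefore

$$a_0Z_n\le C+\Big(|a_n|+2\sum_{0<l<n}|a_l|\Big)Z_n .$$

By (4.8), $Z_n$ is bounded. Lemma 4.2(c) gives $\psi^{(q)}\in\mathcal B^{2q+1}[0,\delta]$. Finally, $\psi^{(2q+1)}(0+)=c>0$. ∎

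### 4.6. Proof of Theorem 3.1

The implication (d) ⇒ (b) is Theorem 2.1(i), and (b) ⇒ (a) follows from Lemma 2.1.

**(c) ⇒ (d).** Subtracting the jumps at the origin, write

$$\rho(x)=\sum_{k=2q+1}^{3q}c_k\frac{x_+^k}{k!}+\chi(x),\qquad\chi\in\mathcal B^{3q+1}[-L,L],$$

where $c_{2q+1}=2\rho^{(2q+1)}(0+)\ne0$. Insert this in $K^{(i)}(t,s)=(-1)^i\rho^{(i)}(s-t)+\partial_t^iR(t,s)$.

The truncated powers of degree at most $2q+1$ give the sum in (A2), with $\alpha_{ii}=(-1)^ic_{2q+1}$. The remaining terms are bounded in $\mathcal B$. For $i=0$, their derivative of order $2q+2$ is a translate of a fixed bounded function plus a smooth function of $(t,s)$. It is therefore continuous in $t$ in $L^1(I)$, which gives the continuity of $r_{t,0}$.

It remains to prove **(a) ⇒ (c)**. Each smooth function is a difference of two positive smooth functions. So (a) gives $N_f(T)<\infty$ for all $f\in C^\infty(I)$ and all $T$. Call a family of finite design sets *stable* if, for each $f\in C^\infty(I)$, the numbers $|\zeta^{T,f}|$ are bounded over the family.

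**I. Removing distant points.** Let $E$ be a finite set whose distance from the members of a family $\mathcal F$ is bounded away from zero. We claim that if $\{T\cup E:T\in\mathcal F\}$ is stable, then so is $\mathcal F$.

For $e\in E$ and $i\le q$, choose a smooth $\varphi_{e,i}$ that vanishes near every $T\in\mathcal F$ and near $E\setminus\{e\}$, with $\varphi_{e,i}^{(j)}(e)=\mathbf 1_{i=j}$ for $j\le q$. Then $\zeta^{T,f}$ is also the solution on $T\cup E$ for the function

$$f+\sum_{e,i}(K\zeta^{T,f}-f)^{(i)}(e)\,\varphi_{e,i}.$$

By the Cauchy–Schwarz inequality and (4.1),

$$|(K\zeta^{T,f})^{(i)}(e)|^2\le CQ(T)\le CQ(T\cup E).$$

The right side is bounded by stability. The claim follows by linearity.

**II. Stability near a finite set.** We claim that for each finite $F\subset I$ there is $\delta_F>0$ such that the finite sets $T$ with

$$F\subseteq T\subseteq(F+[-\delta_F,\delta_F])\cap I$$

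form a stable family.

We use the category argument of Banach and Steinhaus, with the design set as a second variable. Let $\mathcal C_F$ be the space of design sets containing $F$. The complete metric space $C^\infty(I)\times\mathcal C_F$ is the union of the closed sets $\{N_f(T)\le M\}$, $M\in\mathbb N$. One of them contains a non-empty open product $\mathcal O\times\mathcal U$.

Every smooth function is a multiple of a difference of two elements of $\mathcal O$. So the finite members of $\mathcal U$ form a stable family. Take a finite $T_0\in\mathcal U$. For small $\delta_F$, all the sets $T\cup T_0$ belong to $\mathcal U$. Part I with $E=T_0\setminus F$ proves the claim.

**III. Small lags.** Let $\zeta^*$ be supported at $A$, with coefficients $a_{A,i}=\mathbf 1_{i=q}$. Put

$$f(x)=R\zeta^*(x)+\frac{(x-A)^{q+1}}{(q+1)!}.$$

Then $f$ is smooth, and $\zeta^{\{A\},f}=\zeta^*$ by (4.6). Let $T=A+S$, with $S$ as in Lemma 4.3. By Part II and Lemma 4.1, the solutions $\zeta^{T,f}$ are bounded and converge weakly to $\zeta^*$ as $\max S\to0$.

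Thus Lemma 4.3 applies with $g(x)=(f-R\zeta^{T,f})(A+x)$ and $\kappa=1$. It gives $\psi^{(2q+1)}(0+)\ne0$ and $\psi\in\mathcal B^{3q+1}[0,\delta]$.

**IV. The other lags.** Fix $\tau\in(0,L]$ and put $F=\{A,A+\tau\}$. We choose a point $s$ and a short interval $J$ as follows.

- If $\tau=L$, put $s=A$ and $J=[B-\eta,B]$, with $0<\eta<\min(\delta_F,L)$.
- If $\tau<L$, fix $h$ with $0<2h<\min(\delta_F,\tau,L-\tau)$. Put $s=A+h$ and $J=[s+\tau-\eta,s+\tau+\eta]$, with $0<\eta<h/2$.

In both cases the sets $T=\{s\}\cup S$, where $S$ is a partition of $J$ and $\eta$ varies, form a stable family. In the first case this is Part II. In the second, apply Part II to $F\cup T$ and remove $F$ by Part I.

By Hermite interpolation there are polynomials $f_0,\dots,f_q$ such that the solution for $f_k$ on $\{s,s+\tau\}$ has coefficients $a_{s,i}=\mathbf 1_{i=k}$. By Lemma 4.1, the matrix of the corresponding coefficients on $T$ tends to the identity as $\eta\to0$, uniformly in $S$.

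Fix a small $\eta<\delta/2$. For each $S$ there is then a linear combination $f_S$ of the $f_k$, with bounded multipliers, whose solution $\zeta$ on $T$ has exactly $a_{s,i}=\mathbf 1_{i=q}$. The norms $|\zeta|$ are bounded, and (4.6) gives

$$\psi^{(q)}(\cdot-s)\equiv_Sf_S-R\zeta-\sum_{t\in S}\sum_{i=0}^qa_{t,i}\psi^{(i)}(\cdot-t).$$

By Part III and Lemma 4.2(b), the quantity $V(\cdot\,;S)$ of the right side is bounded in $S$. Lemma 4.2(c) yields $\psi\in\mathcal B^{3q+1}(J-s)$.

The interval $J-s$ is a neighbourhood of $\tau$ in $[0,L]$. Together with Part III and compactness, this gives $\psi\in\mathcal B^{3q+1}[0,L]$. ∎

### 4.7. Proof of Theorem 3.2

If (1.3) holds, Theorem 3.1(b) applies. Suppose that (1.3) fails and that $\{T:N_f(T)<\infty\}$ is not meagre. By Lemma 4.1, $N_f\le M$ on some non-empty open family $\mathcal U$. We write $\zeta^T=\zeta^{T,f}$.

For finite $T\in\mathcal U$ with $T\subset(A,B)$, and for $t\in T$, define

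$$g_{T,t}=f-R\zeta^T-\sum_{t'\in T\setminus\{t\}}\sum_{i=0}^qa_{t',i}\psi^{(i)}(\cdot-t').$$

This function is of class $C^{2q+2}$ near $t$. By (2.1) and (4.6), its derivatives of order at most $q$ vanish at $t$. We claim that

$$a_{t,q}\;g_{T,t}^{(q+1)}(t)=0.\tag{4.9}$$

Suppose not, and consider the sets $T\cup(t+S)$ with $S$ as in Lemma 4.3. They belong to $\mathcal U$ when $\max S$ is small, and their solutions converge weakly to $\zeta^T$ as $\max S\to0$. In (2.1), move the term $R\zeta$ and the terms of $T\setminus\{t\}$ to the right side. Then shift $t$ to the origin and divide by $a_{t,q}$. The assumptions of Lemma 4.3 hold with $\kappa=g_{T,t}^{(q+1)}(t)/a_{t,q}\ne0$. Since $\rho\in C^{3q+2}(0,L]$, the lemma gives (1.3), a contradiction. This proves (4.9).

Write $Q(T)=X^T\Sigma^{-1}X$, where $X$ lists $f,\dots,f^{(q)}$ on $T$ and $\Sigma$ is the covariance matrix of the observations. The weights are $w=\Sigma^{-1}X$. Both $X$ and $\Sigma$ are continuously differentiable in the position of the point $t$. Indeed, $\psi$ contributes nothing to the diagonal blocks of $\Sigma$ and is of class $C^{3q+2}$ away from $0$. Therefore

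$$\frac{\partial Q}{\partial t}=2w^T\frac{\partial X}{\partial t}-w^T\frac{\partial\Sigma}{\partial t}w=2\sum_{i=0}^qw_{t,i}\,g_{T,t}^{(i+1)}(t)=2w_{t,q}\,g_{T,t}^{(q+1)}(t)=0 .$$

This holds for every finite $T\in\mathcal U$ contained in $(A,B)$.

Choose such a $T$ on which $f$ is not identically zero, and let $t\in T$. For $s$ slightly larger than $t$, put $T_s=(T\setminus\{t\})\cup\{s\}$. Then $Q(T_s)=Q(T)$. Moreover, $Q(T\cup\{s\})$ is constant in $s$, and by Lemma 4.1 it tends to $Q(T)$ as $s\downarrow t$. Now (4.1) and (A1) give

$$\zeta^T=\zeta^{T\cup\{s\}}=\zeta^{T_s}.$$

So all weights of $\zeta^T$ at $t$ vanish. Since $t\in T$ was arbitrary, $\zeta^T=0$ and $f=0$ on $T$. This contradicts the choice of $T$. ∎
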